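# On Adaptation to Clustered Design in Local Linear Regression: the Worst-Case Bivariate Rate, and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pseudo data can keep the variance of a local linear smoother bounded, whatever the arrangement of the design points. We ask how much can be guaranteed for its mean squared error. Suppose that the regression mean has bounded second derivatives, that the design density is known only to be bounded below, and that estimation is at an interior point with a compactly supported radial kernel. Let a scalar bandwidth be chosen by an oracle who knows the design points and the regression mean, but not the errors. In two dimensions the worst-case mean squared error, truncated at a constant, is then of exact order $(n\log n)^{-1/2}$, rather than $n^{-2/3}$. In $d$ dimensions it tends to zero if and only if $d\le 9$. For each $d\ge 10$ we construct a single design density, and a regression mean that is quadratic near the point of estimation, such that the estimator converges to a wrong value whenever $h\to0$ and $nh^d\to\infty$. These results hold with or without the pseudo data of Hall, Seifert and Turlach.

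**Keywords:** Bias; Consistency; Critical Dimension; Imputation; Nonparametric Regression; Oracle Bandwidth; Pseudo Data.

## 1. INTRODUCTION

Much of the appeal of local linear regression lies in its insensitivity to the design. For a fixed design density that is continuous and positive, the leading term of the bias does not involve that density (Fan 1992, Ruppert and Wand 1994). The recognised weakness of the method is its variance, which can be very large when a window holds few points (Seifert and Gasser 1996). Hall and Turlach (1997) treated this weakness by inserting pseudo data into gaps in a univariate design. Hall, Seifert and Turlach (2001) gave bivariate versions of those rules. They bounded the conditional variance by a constant that does not depend on the design, and concluded that, for a regular design density bounded away from zero, bias and variance have their classical orders $h^2$ and $(nh^2)^{-1}$.

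Imputation ensures that every region has enough points. One might hope that nothing more is needed, so that the classical rate holds uniformly over design densities with a given lower bound. That is true in one dimension. There the fitted line is a convex combination of the lines through pairs of data points, and its bias is $O(h^2)$ for every design. Univariate densities that vanish or explode have been studied by Hall, Marron, Neumann and Titterington (1997) and Gaïffas (2005). In several dimensions, optimal rates are usually derived with an upper bound on the density as well as a lower one (e.g. Stone 1980). Results on integrated error that allow arbitrary designs, such as those of Stone (1977) and Kohler (2002), are for modified estimators.

The closest earlier work is on moving least squares approximation. Wendland (2001) bounded the sum of the absolute weights of a local polynomial fit by a quantity containing the factor $\sqrt N$, where $N$ is the number of points in the window. Lipman (2009) showed by example that this factor can occur, and removed it by Voronoi weighting. It is therefore known that irregular design can spoil the fit in a given window. A statistician, however, may choose another window, and only a fixed total of design mass is available to spoil them all.

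In this paper we determine what that choice can achieve. We consider worst-case mean squared error at an interior point, over regression means with bounded second derivatives and design densities bounded below. The scalar bandwidth may depend on everything except the errors. In the plane the exact rate is $(n\log n)^{-1/2}$. This improves by only a factor $(\log n)^{1/2}$ on the guarantee for a locally constant fit. In dimensions three to nine the error lies between two negative powers of $n$, which we give explicitly but which do not match. From dimension ten onwards it does not tend to zero. None of the imputation and interpolation rules of Hall, Seifert and Turlach alters these conclusions.

The unfavourable designs are obtained by adding clusters along parabolas to a uniform design. In the plane one parabola suffices. In dimension ten we use a sequence of them, at rapidly decreasing distances from the point of estimation, in nine directions taken in rotation. An arbitrarily small fixed proportion of the sample, placed in clusters, is enough to destroy consistency.

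Section 2 defines the risk and constructs the designs, and Section 3 gives a small example. The main results are stated in Section 4. Proofs are in the appendices.

## 2. METHODOLOGY

### 2.1. Model and Basic Estimator

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed, where $X_i\in\mathbb R^d$ has density $f$, $E(Y_i|X_i)=g(X_i)$ and $\mathrm{var}(Y_i|X_i)=\sigma^2\in(0,\infty)$. Write $\mathcal X=(X_1,\dots,X_n)$. We estimate $g(0)$.

Let $B(z,s)$ be the closed ball of centre $z$ and radius $s$, put $B(s)=B(0,s)$, and let $f_0$ be the uniform density on $B(1)$. Fix $\lambda\in(0,1)$. The class $\mathcal F$ consists of the densities on $B(1)$ with $f\ge\lambda f_0$. The class $\mathcal G$ consists of the twice continuously differentiable functions on $\mathbb R^d$ with $|g|\le1$ whose Hessian has operator norm at most 1.

The kernel $K$ is bounded and nonnegative, vanishes outside $[0,1]$, and is bounded away from zero on $[0,\frac12]$. The estimator $\hat g_h$ is the value at 0 of the affine function fitted by least squares to the real data and any pseudo data, a point $x$ receiving weight $K(\|x\|/h)$. Put
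$$\mathrm{MSE}(h)=E\big[\{\hat g_h-g(0)\}^2\,\big|\,\mathcal X\big],$$
with $\mathrm{MSE}(h)=\infty$ if the fit is not unique. Our criterion is
$$\mathcal R_n=\sup_{f\in\mathcal F}\ \sup_{g\in\mathcal G}\ E\Big[\min\Big\{1,\ \inf_{0<h\le 1/4}\mathrm{MSE}(h)\Big\}\Big],\tag{2.1}$$
the expectation being an outer one if necessary. The restriction $h\le\frac14$ keeps the window away from the boundary. Truncation at 1 prevents rare, nearly singular samples from dominating the risk.

A lower bound for $\mathcal R_n$ applies to every bandwidth in $(0,\frac14]$ that is a function of $\mathcal X$, $f$, $g$ and $\sigma$. This includes bandwidths based on nearest neighbours or on the conditioning of the local design.

Throughout, $c$ and $C$ are positive constants whose values may change. They depend only on $d$, $\lambda$, $\sigma$, $K$ and the number $\epsilon$ introduced next.

### 2.2. Imputation and Interpolation Rules

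We allow any rule that adds finitely many pseudo design points, determined by $\mathcal X$ and $h$, and is local in the following sense. For a fixed $\epsilon\in(0,\frac14]$, call the design *full at scale $s$* if every ball of radius $\epsilon s$ with centre in $B(2s)$ contains a real design point. We require that, whenever the design is full at scale $s\le\frac14$,

> (a) for $h=s$, no pseudo design point lies in $B(h)$;
>
> (b) for $h\le s$, the ordinate of each pseudo design point in $B(h)$ is a linear combination of those $Y_i$ with $X_i\in B(2s)$, with coefficients that sum to 1 and depend only on $\mathcal X$ and $h$. $\qquad$ (2.2)

The rule that adds nothing satisfies (2.2). So do the three imputation rules of Hall, Seifert and Turlach (2001), and their $d$-variate versions, combined with Dirichlet or Delaunay interpolation of the real data.

To see this, let the design be full at scale $s$ and let $x\in B(s)$. A closed ball that contains $x$, and has no real design point in its interior, has radius less than $2\epsilon s$. Otherwise it would contain a ball of radius $2\epsilon s$ centred in $B(2s)$, contrary to fullness. The tiling, continuum search and edge interpolation rules each place a point only in such an empty ball, of radius at least a fixed multiple of $h$. This gives (a) for small $\epsilon$. The same observation shows that $x$ lies in the convex hull of the design. It also shows that the nearest neighbours of $x$, and the vertices of its Delaunay simplex, are within $4\epsilon s\le s$ of $x$. This gives (b).

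### 2.3. Clustered Designs

Let $d\ge2$, and write $e_1,\dots,e_d$ for the coordinate vectors. The function $z_d^2$ vanishes at the origin, but along the parabola
$$u\mapsto t(1-u^2/b)\,e_1+u\,e_d$$
it coincides with the affine function $b(1-z_1/t)$. If enough design points lie near this parabola then least squares will report the intercept $b$. We arrange for this to happen over a long range of bandwidths.

**The regression mean.** Fix an infinitely differentiable $\phi:\mathbb R\to[0,2]$ with $\phi(u)=u^2$ for $|u|\le1$ and $\phi(u)=1$ for $|u|\ge2$. Let $L=\sup|\phi''|$. For $0<\sqrt b\le\frac1{16}$ put
$$g(z)=\alpha\,\phi(z_d/\sqrt b),\qquad \alpha=b/L.\tag{2.3}$$
Then $g\in\mathcal G$ and $g(0)=0$.

**The parabolas.** Let $J$ be a positive integer or $\infty$, with $J=1$ unless $d\ge10$. Put $t_0=\sqrt b$, and for integers $1\le k\le J$ choose $0<t_k\le t_{k-1}/8$. Let $v_k=e_j$, where $1\le j\le 9$ and $j\equiv k \pmod 9$. Define
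$$p_k(u)=t_k(1-u^2/b)\,v_k+u\,e_d,\qquad I_k=\{t_k,2t_k,4t_k,\dots\}\cap[t_k,t_{k-1}).$$

**The density.** Fix an infinitely differentiable density $\psi$, supported in $B(1)$ and positive on $B(\frac12)$. A *cluster* of mass $m$, centre $z$ and radius $\eta$ is the function $m\eta^{-d}\psi\{(\cdot-z)/\eta\}$. The density $f$ is the sum of the following components.

- *Stage 0* consists of two clusters, each of mass $(1-\lambda)/4$, centred at $\pm\sqrt b\,e_d$.
- *Stage $k$*, for $k\ge1$, has three clusters for each $r\in I_k$. They are centred at $p_k(0)$, $p_k(r)$ and $p_k(-r)$, and each has a mass $m(r)>0$ to be chosen.
- The *background* is the multiple of $f_0$ that brings the total mass to 1.

Clusters of stage $k\ge0$ have radius $\eta_k=t_{\min(k+1,J)}^{\,d+2}$. We require the total mass $M$ of stages $k\ge1$ to be at most $(1-\lambda)/2$, so that $f\in\mathcal F$.

Put $k^*=\min(k+7,J)$, and let $M_k$ be the total mass of the stages $j>k^*$. If $4t_k\le h<4t_{k-1}$, let $r$ be the element of $I_k$ with $4r\le h<8r$, and define
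$$\Delta(h)=\frac{b^2\,\big(r^{d+2}\,t_{k^*}^{-2}+M_k\big)}{m(r)\,r^4}.\tag{2.4}$$
For $4t_0\le h\le\frac14$ define $\Delta(h)=M+\sqrt b$. This quantity compares the influence of the points that contradict the false intercept with that of the clusters that support it.

**Theorem 2.1.** *Assume (2.2). There is a constant $\delta>0$ such that the following hold for the pair $(f,g)$ above, provided $\Delta(h)\le\delta$ wherever it is defined. The constants do not depend on $b$, $J$, the $t_k$ or the $m(r)$.*

*(i) Let $0<h_0\le4t_0$, with $h_0\ge4t_J$ if $J$ is finite. With probability at least $1-C\exp(-cnh_0^d)$,*
$$|E(\hat g_h|\mathcal X)-\alpha|\le C\alpha\,\Delta(h)^{1/2}\le\alpha/2\qquad\text{for all }h\in[h_0,\tfrac14].$$

*(ii) If $J$ is finite then, with probability at least $1-C\exp(-cnt_J^d)$,*
$$\inf_{0<h\le1/4}\mathrm{MSE}(h)\ge c\min\{b^2,(nt_J^d)^{-1}\}.$$

## 3. NUMERICAL ILLUSTRATION

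The effect of one triple of clusters can be computed exactly. Take $d=2$, $h=1$, the uniform kernel and $g(z)=z_2^2$, with no pseudo data. Start with the nine design points $\{-\frac12,0,\frac12\}^2$, and add $N$ observations at each of $(0.5,0)$, $(0.45,0.5)$ and $(0.45,-0.5)$. These lie on the parabola with $t=\frac12$ and $b=\frac52$. By symmetry the intercept is that of a simple regression on $z_1$, and
$$E(\hat g_h|\mathcal X)=\frac{900+693N+5N^2}{5400+4158N+2N^2}.$$

Table 3.1: Conditional bias and variance in the example.

| $N$ | 0 | 100 | 1000 | 10000 | $\infty$ |
|---|---|---|---|---|---|
| Bias | 0.167 | 0.272 | 0.924 | 2.098 | 2.5 |
| Variance$/\sigma^2$ | 0.111 | 0.061 | 0.043 | 0.011 | 0 |

The regression mean lies between 0 and $\frac14$ at every design point, yet the estimate converges to $\frac52$. Meanwhile the variance decreases, and the window always contains well-shaped triangles of design points. A check for sparseness would detect nothing.

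## 4. THEORETICAL PROPERTIES

We assume the conditions of Section 2.1 and condition (2.2) throughout. The first result concerns the bivariate case.

**Theorem 4.1.** *If $d=2$ then, for all sufficiently large $n$,*
$$c\,(n\log n)^{-1/2}\le\mathcal R_n\le C\,(n\log n)^{-1/2}.$$
*The upper bound is attained by a bandwidth that depends only on $\mathcal X$.*

The densities used for the lower bound are smooth on their support, but vary with $n$. The theorem is therefore compatible with the expansions of Ruppert and Wand (1994) and Hall, Seifert and Turlach (2001), which are for a fixed regular density. It shows that the resulting rate $n^{-2/3}$ cannot be made uniform over densities bounded below, and it identifies the rate that can.

For $3\le d\le9$ define
$$x_0=1,\quad y_0=d-4,\qquad x_{k+1}=\frac{2x_k+y_k}{d+2},\quad y_{k+1}=y_k-4x_{k+1}.\tag{4.1}$$
We shall show that there is a first index $N$ with $x_{N+1}\le0$, and that $\kappa=-y_N$ is positive. Put
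$$\gamma_d=\frac{4}{4+d+d^2/\kappa},\qquad \gamma_d'=\frac{8}{d^2+2d+8}.$$

**Theorem 4.2.** *We have $\mathcal R_n\to0$ if and only if $d\le9$. For $3\le d\le9$ and all sufficiently large $n$,*
$$c\,n^{-\gamma_d'}\le\mathcal R_n\le C\,n^{-\gamma_d},$$
*the upper bound being attained by a bandwidth that depends only on $\mathcal X$. For $d\ge10$, $\liminf_{n\to\infty}\mathcal R_n>0$.*

Table 4.1: Exponents in Theorem 4.2, and the classical exponent.

| $d$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $\gamma_d$ | 0.333 | 0.200 | 0.099 | 0.049 | 0.017 | 0.0030 | 0.000055 |
| $\gamma_d'$ | 0.348 | 0.250 | 0.186 | 0.143 | 0.113 | 0.091 | 0.075 |
| $4/(d+4)$ | 0.571 | 0.500 | 0.444 | 0.400 | 0.364 | 0.333 | 0.308 |

We have not determined the exact exponent in these seven dimensions. The bounds do show that, for every $d\ge3$, the oracle local linear estimator has a poorer worst-case rate than a locally constant fit with deterministic bandwidth. The latter has bias $O(h)$ for any design, and so attains $n^{-2/(d+2)}$.

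The critical dimension comes from the polynomial $a^2-(d-4)a+8$, which has no real root when $1\le d<4+4\sqrt2\approx9.66$. In the proof of the upper bound, its positivity forces a design that spoils one bandwidth after another to exhaust its mass in finitely many steps. For $d\ge10$ the process can continue indefinitely, and a single model then serves for all sample sizes.

**Theorem 4.3.** *Let $d\ge10$. There exist $\alpha>0$, a density $f\in\mathcal F$ that is smooth on $\{0<\|z\|<1\}$, and a smooth $g\in\mathcal G$ equal to a multiple of $z_d^2$ near 0, with the following property. If $h_n\le h_n'$, $nh_n^d\to\infty$ and $h_n'\to0$, then*
$$\sup_{h_n\le h\le h_n'}E\{(\hat g_h-\alpha)^2\,|\,\mathcal X\}\to0\quad\text{in probability},$$
*although $g(0)=0$. Moreover, $\hat g_{\hat h}\to\alpha$ in probability if $\hat h$ is selected in any way, using the responses if desired, from a deterministic set of $o(nh_n^d)$ values in $[h_n,h_n']$.*

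The last statement covers, for example, cross-validation or plug-in selection from a geometric grid with fixed ratio between $n^{-1/d+\zeta}$ and $n^{-\zeta}$, for small $\zeta>0$. All three theorems concern error at a point and scalar bandwidths. We make no claim about integrated error or full bandwidth matrices.

The loss is due to the estimator, since the classical rate remains attainable over $\mathcal F\times\mathcal G$. Tiles can achieve this if they are used to limit the weight of crowded regions. The next result is a version of binning, close in spirit to Lipman's (2009) Voronoi weights, and is included only for comparison.

**Proposition 4.4.** *Let $h=n^{-1/(d+4)}$, and tile $\mathbb R^d$ by cubes of diameter $h/(8\sqrt d)$. Fit an affine function to the real data with weights $K(\|X_i\|/h)/n_i$, where $n_i$ is the number of design points in the tile containing $X_i$. Its intercept satisfies $E\min(1,\mathrm{MSE})\le Cn^{-4/(d+4)}$, uniformly over $\mathcal F\times\mathcal G$.*

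## Appendix A: Preliminary Lemmas

We use the Chernoff bounds for a binomial variable $Z$ with parameters $n$ and $p$:
$$P(Z\le np/2)\le e^{-np/8},\qquad P(Z\ge2np')\le e^{-np'/3}\quad(p'\ge p).$$
The letter $q$ denotes an affine function, and $K_i=K(\|X_i\|/h)$.

**Lemma A.1.** *If $f\ge m\eta^{-d}$ on $B(z,\eta)$ then, with probability at least $1-Ce^{-cnm}$,*
$$\sum_{X_i\in B(z,\eta)}q(X_i)^2\ge cnm\{q(z)^2+\eta^2\|\nabla q\|^2\}\quad\text{for all }q.$$

*Proof.* Consider the $2d$ balls of radius $\eta/(4\sqrt d)$ centred at $z\pm\frac12\eta e_j$. With the stated probability each contains at least $cnm$ design points. Given $q$, choose $j$ with $|\partial_jq|\ge\|\nabla q\|/\sqrt d$. Choose the sign so that $\pm\partial_jq$ and $q(z)$ do not have opposite signs. On the corresponding ball,
$$|q|\ge|q(z)|+\eta\|\nabla q\|/(4\sqrt d).$$
Summing the square over that ball gives the result. ∎

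Let $\mathcal E(h_0)$ be the event that, for every $h\in[h_0,\frac14]$, the design is full at scale $h$ and
$$\sum_{X_i\in B(h/2)}q(X_i)^2\ge cnh^d\{q(0)^2+h^2\|\nabla q\|^2\}\quad\text{for all }q.\tag{A.1}$$

**Lemma A.2.** *For a suitable constant in (A.1), $P\{\mathcal E(h_0)\}\ge1-C\exp(-cnh_0^d)$ for all $f\in\mathcal F$.*

*Proof.* We may assume $nh_0^d\ge1$. For each $s=2^jh_0\le\frac14$, $j\ge0$, apply Lemma A.1 to $B(s/2)$. Take also a grid of cubes of diameter $\epsilon s$, and require a design point in each cube contained in $B(5s)\cap B(1)$. There are at most $C$ such cubes, each of probability at least $cs^d$. These requirements fail with probability at most $C\exp(-cns^d)$. They imply (A.1) and fullness for $s\le h\le\min(2s,\frac14)$, because a ball of radius $\epsilon h$ contains the cube in which its centre lies. Now sum over $j$. ∎

Define $\beta(h)=E(\hat g_h|\mathcal X)-g(0)$ and
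$$\Lambda(h)=\min_{q(0)=1}\sum_iK_i\,q(X_i)^2,\qquad S(h,\ell)=\sum_{X_i\in B(h)}\{g(X_i)-\ell(X_i)\}^2,$$
$$\mu(h)=\frac1n\#\{i:X_i\in B(h)\},\qquad Q(h)=\frac1{nh^4}\sum_{X_i\in B(h)}\|X_i\|^4.$$
Note that $Q(h)\le\mu(h)\le1$.

**Lemma A.3.** *On $\mathcal E(h_0)$, for $h_0\le h\le\frac14$, we have $\hat g_h=\sum_iw_iY_i$, where the $w_i$ depend only on $\mathcal X$ and $h$, and*
$$\sum_iw_i^2\le C/\Lambda(h)\le C/(nh^d).\tag{A.2}$$
*For every affine $\ell$,*
$$\{E(\hat g_h|\mathcal X)-\ell(0)\}^2\le S(h,\ell)\sum_iw_i^2.\tag{A.3}$$
*If $g\in\mathcal G$ then*
$$\beta(h)^2\le CQ(h)\,h^{4-d},\tag{A.4}$$
*and, whenever $0<s\le h/2$ and $\mu(s)>0$,*
$$\beta(h)^2\le CQ(h)\Big\{\frac{h^4}{\mu(s)}+s^2h^{2-d}\Big\}.\tag{A.5}$$

*Proof.* By (2.2)(a) the window holds no pseudo data, and by (A.1) the fit is unique. Its weights are $w_i=K_iq^*(X_i)$, where $q^*$ is the affine function for which $\sum_iK_iq^*(X_i)q(X_i)=q(0)$ for all $q$. Taking $q=q^*$ gives
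$$\Lambda(h)\,q^*(0)^2\le\sum_iK_iq^*(X_i)^2=q^*(0).$$
Hence $\sum w_i^2\le q^*(0)\sup K\le C/\Lambda(h)$, and (A.1) completes the proof of (A.2). Since $\sum w_i\ell(X_i)=\ell(0)$, the Cauchy–Schwarz inequality gives (A.3).

Subtract from $g$ its linear Taylor polynomial at 0. The remainder is at most $\|z\|^2/2$ in absolute value. Let $\hat q$ be the weighted least squares fit to this remainder, so that $\beta(h)=\hat q(0)$. Orthogonal projection does not increase the norm, and so
$$\sum_{X_i\in B(h/2)}\hat q(X_i)^2\le C\sum_iK_i\hat q(X_i)^2\le Cnh^4Q(h).$$
By (A.1),
$$\hat q(0)^2+h^2\|\nabla\hat q\|^2\le Ch^{4-d}Q(h),$$
which includes (A.4). Furthermore, some $X_i\in B(s)$ has $\hat q(X_i)^2\le Ch^4Q(h)/\mu(s)$. Result (A.5) follows from $|\hat q(0)|\le|\hat q(X_i)|+s\|\nabla\hat q\|$. ∎

Inequality (A.4) is the counterpart of Wendland's $\sqrt N$ bound. Inequality (A.5) supplies the link between different scales.

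## Appendix B: Proof of Theorem 2.1

We take $\delta\le1$, and regard each design point as labelled by the component of $f$ from which it was drawn.

*Step 1: Position of the clusters.* Since $t_k^2\le b/64$ for $k\ge1$,
$$t_k^2\le\|p_k(u)\|^2\le t_k^2+u^2\qquad(|u|\le\sqrt b).$$
Also $\eta_k<t_k/4$. It follows that:

- stage $k\ge0$ lies outside $B(3t_k/4)$;
- the three clusters indexed by $r\in I_k$ lie in $B(2r)$, so that stage $k\ge1$ lies in $B(2t_{k-1})$;
- stage 0 lies in $B(2t_0)$.

*Step 2: An event of high probability.* From $\Delta(4r)\le1$ and $t_{k^*}\le r\le\sqrt b$ we obtain $m(r)\ge b^2r^{d-4}\ge r^d$. For each $k$ and each $r\in I_k$ with $r>h_0/8$, require that:

- at most $Cnr^d$ background points lie in $B(8r)$;
- at most $2n(M_k+r^d)$ points belong to stages $j>k^*$;
- for each of the three centres $z$ indexed by $r$, and all $q$, the sum of $q(X_i)^2$ over $B(z,\eta_k)$ is at least $cn\,m(r)\,q(z)^2$.

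By the Chernoff bounds and Lemma A.1, these fail for a given $r$ with probability at most $C\exp(-cnr^d)$.

Require also that at most $Cn\sqrt b$ background points satisfy $|z_d|\le2\sqrt b$, and that at most $2n(M+\sqrt b)$ points belong to stages $k\ge1$. For each centre $z$ of stage 0, require that the sum of $q(X_i)^2$ over $B(z,\eta_0)$ be at least $cnq(z)^2$ for all $q$. These further requirements fail with probability at most $C\exp(-cnt_0)$.

Any interval $[s,2s)$ contains at most two elements of $\bigcup_kI_k$. Therefore all the requirements, together with $\mathcal E(h_0)$, hold with probability at least $1-C\exp(-cnh_0^d)$. We work on this event, with $h\ge h_0$.

*Step 3: Bandwidths $4t_k\le h<4t_{k-1}$.* Let $r$ be as in (2.4). Every affine $q$ satisfies
$$\frac{r^2}{b}\,q(0)=\frac{q\{p_k(r)\}+q\{p_k(-r)\}}2-\Big(1-\frac{r^2}b\Big)\,q\{p_k(0)\}.$$
If $q(0)=1$ then $|q|\ge r^2/(2b)$ at one of the three centres. The three clusters lie in $B(h/2)$, where the kernel weights are bounded below. Hence
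$$\Lambda(h)\ge cn\,m(r)\,r^4/b^2.\tag{B.1}$$

Now put
$$\ell_k(z)=\alpha\Big(1-\sum_{j=\max(k-1,1)}^{k^*}\frac{v_j^Tz}{t_j}\Big).$$
The sum runs over at most nine consecutive indices, so its vectors $v_j$ are orthonormal and orthogonal to $e_d$. For each index $j$ in the sum,
$$\ell_k\{p_j(u)\}=\alpha u^2/b=g\{p_j(u)\}\qquad(|u|\le\sqrt b).$$
Also $\ell_k=g=\alpha$ at $\pm\sqrt b\,e_d$. Thus $g-\ell_k$ vanishes at every cluster centre of stages $k-1,\dots,k^*$. It equals $-\alpha$ at the origin, and its Lipschitz constant is at most $C\alpha/t_{k^*}$.

We bound the contributions of four groups of points to $S(h,\ell_k)$.

1. Stages $j\le k-2$ contribute nothing, because $3t_j/4\ge6t_{k-1}>h$.
2. For $k-1\le j\le k^*$ we have $\eta_j^2\le t_k^{d+2}\le r^{d+2}$. These stages together contribute at most $Cn\alpha^2r^{d+2}t_{k^*}^{-2}$.
3. Stages $j>k^*$ lie in $B(2t_{k^*})$, where $|g-\ell_k|\le C\alpha$. They contribute at most $Cn\alpha^2(M_k+r^d)$.
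4. On $B(h)$ we have $|g-\ell_k|\le C\alpha r/t_{k^*}$. The background contributes at most $Cn\alpha^2r^{d+2}t_{k^*}^{-2}$.

Since $r\ge t_{k^*}$, it follows that
$$S(h,\ell_k)\le Cn\alpha^2\big(r^{d+2}t_{k^*}^{-2}+M_k\big).\tag{B.2}$$
Combining (A.2), (A.3), (B.1) and (B.2) gives
$$\{E(\hat g_h|\mathcal X)-\alpha\}^2\le C\alpha^2\Delta(h).\tag{B.3}$$
Only an upper bound was used for the kernel outside $B(h/2)$. The argument therefore covers bandwidths at which a cluster is just entering the window.

*Step 4: Bandwidths $4t_0\le h\le\frac14$.* Stage 0 lies in $B(h/2)$, and the origin is the midpoint of its two centres. Hence $\Lambda(h)\ge cn$. Take $\ell\equiv\alpha$. Then $|g-\ell|\le\alpha$ everywhere, $g=\ell$ when $|z_d|\ge2\sqrt b$, and $|g-\ell|\le C\alpha\eta_0/\sqrt b\le C\alpha b$ on stage 0. Therefore $S(h,\ell)\le Cn\alpha^2(M+\sqrt b)$, and (B.3) holds again. Choosing $\delta$ small proves (i).

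*Step 5: Small bandwidths.* Let $J$ be finite, and put $t=t_J$ and $h_0=4t$. Intersect the event of Step 2 with $\mathcal E(t/4)$. The intersection has the probability stated in (ii). For $h\ge4t$, part (i) gives $\mathrm{MSE}(h)\ge\alpha^2/4$.

For $t/4\le h<4t$, apply (B.2) with $k=J$ and $r=t$. Since $M_J=0$,
$$S(h,\ell_J)\le S(4t,\ell_J)\le Cn\alpha^2t^d.$$
By (A.3), either $\beta(h)\ge\alpha/2$, or the conditional variance $\sigma^2\sum w_i^2$ is at least $c/(nt^d)$.

For $h<t/4$, use (2.2)(b) with $s=t/4$. If $\hat g_h$ is defined, it is a linear combination of the $Y_i$ with $X_i\in B(t/2)$, with coefficients summing to 1. By Step 1 these are all background points, so there are at most $Cnt^d$ of them. The conditional variance is again at least $c/(nt^d)$. This proves (ii). ∎

## Appendix C: Proofs of the Results in Section 4

Throughout, $n$ is sufficiently large. In each upper bound we work on an event $\mathcal E(h_0)$ with $nh_0^d$ at least a positive power of $n$. By Lemma A.2, its complement makes a negligible contribution to (2.1). In the lower bounds we reduce $\delta$ if necessary so that $\delta\le\min\{\frac1{16},\frac12(1-\lambda)\}$. The condition $M+\sqrt b\le\delta$ then implies the restrictions on $b$ and $M$ in Section 2.3.

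### C.1. Proof of Theorem 4.1

Put $s=(n^{-1}\log n)^{1/4}$, so that
$$\frac1{ns^2}=\frac{s^2}{\log n}=(n\log n)^{-1/2}.$$

*Upper bound.* On $\mathcal E(s)$ the conditional variance has the required order for every $h\in[s,\frac14]$. If $\mu(s)\le1/\log n$, take $h=s$. Then (A.4) gives $\beta(h)^2\le Cs^2/\log n$.

Suppose instead that $\mu(s)>1/\log n$. Integrating term by term shows that
$$\int_0^\infty Q(h)\,\frac{dh}h\le\frac14.$$
The interval $[2s,s^{3/4}]$ has measure at least $c\log n$ with respect to $dh/h$. It therefore contains an $h$ with $Q(h)\le C/\log n$. For this $h$, (A.5) gives
$$\beta(h)^2\le C(h^4+s^2/\log n)\le C(s^3+s^2/\log n)\le Cs^2/\log n.$$
In both cases $h$ depends only on the design.

*Lower bound.* In Section 2.3 take
$$J=1,\qquad t_1=s,\qquad b=c_1s(\log n)^{-1/2},\qquad m(r)=\frac{b^2}{\delta s^2}.$$
Then $t_1\le\sqrt b/8$, and the quantity (2.4) equals $\delta$. The set $I_1$ has at most $C\log n$ elements, so $M\le Cc_1^2/\delta$. For a small constant $c_1$ we have $M+\sqrt b\le\delta$. Theorem 2.1(ii) now gives $\inf_h\mathrm{MSE}(h)\ge c(n\log n)^{-1/2}$, with probability tending to 1. ∎

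### C.2. Proof of Theorem 4.2 for $d\le9$

For $d=1$, (A.2) and (A.4) with $h=n^{-1/4}$ give $\mathcal R_n\to0$. The case $d=2$ is Theorem 4.1. Let $3\le d\le9$.

*The recursion.* While $x_k>0$ put $a_k=y_k/x_k$, so that $a_0=d-4$ and
$$\frac{x_{k+1}}{x_k}=\frac{a_k+2}{d+2}.$$
If also $x_{k+1}>0$, then $a_k>-2$ and
$$a_k-a_{k+1}=\frac{a_k^2-(d-4)a_k+8}{a_k+2}.$$
The numerator is at least $8-\frac14(d-4)^2\ge\frac74$. By induction $a_k\le d-4\le5$, and so $a_k$ falls by at least $\frac14$ at each step. It cannot remain above $-2$ for ever, and hence $N$ is finite. Moreover $x_0>\dots>x_N>0$ and $y_N\le-2x_N<0$.

*Upper bound.* Put $\xi=n^{-\gamma_d}$ and $\omega=d/(4\kappa)$. For $0\le k\le N$ define
$$h_k=\xi^{1/4+\omega x_k},\qquad \mu_k=\xi^{d/4+\omega y_k}.$$
Then $\mu_N=1$, $h_N\le\frac14$, and $h_{k-1}\le h_k/2$ for $1\le k\le N$. The definition of $\gamma_d$ and the recursion (4.1) give
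$$\frac1{nh_0^d}=\mu_0h_0^{4-d}=\xi,\qquad \frac{\mu_kh_k^4}{\mu_{k-1}}=\mu_k\,h_{k-1}^2\,h_k^{2-d}=\xi\quad(1\le k\le N).\tag{C.1}$$

Let $k$ be the first index with $\mu(h_k)\le\mu_k$. It exists because $\mu_N=1$. Use the bandwidth $h_k$, and work on $\mathcal E(h_0)$. The conditional variance is at most $C\xi$, and $Q(h_k)\le\mu_k$. If $k=0$, then (A.4) and (C.1) give $\beta(h_0)^2\le C\xi$. If $k\ge1$, then $\mu(h_{k-1})>\mu_{k-1}$, and (A.5) with $s=h_{k-1}$, together with (C.1), gives $\beta(h_k)^2\le C\xi$.

*Lower bound.* Take
$$J=1,\qquad b^2=n^{-\gamma_d'},\qquad t_1=4\delta^{-1}b^{(d+2)/4},\qquad m(r)=\frac{b^2r^{d-2}}{\delta t_1^2}.$$
Again $t_1\le\sqrt b/8$ and (2.4) equals $\delta$. Summing a geometric series gives
$$M\le\frac{6\,b^{(d+2)/2}}{\delta t_1^2}<\frac\delta2.$$
Finally, $nt_1^d$ is a constant multiple of $b^{-2}$. Theorem 2.1(ii) gives $\mathcal R_n\ge cb^2$. ∎

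### C.3. Proof of Theorem 4.2 for $d\ge10$, and of Theorem 4.3

Put $\theta=(5/2)^{1/8}$. Since
$$(9/8)^8=\frac{43046721}{16777216}>\frac52,$$
we have $\theta<9/8$, and may fix $a$ with $8\theta/3<a<3$. For small $\tau>0$ and any $J\le\infty$, take
$$b=\tau^2,\qquad t_k=\tau^{\theta^k},\qquad m(r)=t_{k-1}^{\,a}\quad(r\in I_k).$$
If $\tau$ is small then $t_k/t_{k-1}\le\tau^{\theta-1}\le\frac18$. Stage $k$ has mass at most $Ct_{k-1}^a\log(1/t_{k-1})$, and these bounds decrease at least geometrically in $k$. Therefore the stages beyond the $j$th have total mass at most $Ct_j^a\log(1/t_j)$. In particular,
$$M\le C\tau^a\log(1/\tau).$$

Fix $k$ and write $T=t_{k-1}$. For $r\in I_k$ we have $T^\theta\le r<T$. Because $\theta^8=5/2$,
$$t_{k^*}\ge T^{5/2},\qquad M_k\le CT^{5a/2}\log(1/T).$$
(If $k+7\ge J$ then $M_k=0$.) Substituting in (2.4), we obtain
$$\Delta(h)\le\tau^4\big\{T^{\,d-7-a}+CT^{\,3a/2-4\theta}\log(1/T)\big\}\qquad(4t_k\le h<4t_{k-1}).\tag{C.2}$$
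The first exponent is positive because $d\ge10$ and $a<3$. The second is positive because $a>8\theta/3$. Hence there is a constant $\tau_0>0$ such that the hypotheses of Theorem 2.1 hold for all $\tau\le\tau_0$ and all $J$.

*Theorem 4.2.* Choose a constant $A$ so large that the probability in Theorem 2.1(ii) is at least $\frac12$ when $nt_J^d=A$. As $J$ runs over the positive integers and $\tau$ over $[\tau_0^\theta,\tau_0]$, the number $\tau^{\theta^J}$ takes every value in $(0,\tau_0^\theta]$. For each large $n$ we may therefore choose $J$ and $\tau$ with $nt_J^d=A$. Then
$$\mathcal R_n\ge c\min(\tau_0^{4\theta},A^{-1}),$$
and the right side does not depend on $n$.

*Theorem 4.3.* Take $J=\infty$ and $\tau=\tau_0$. The clusters accumulate only at the origin, so $f$ has the stated smoothness. By (C.2), $\Delta(h)\to0$ as $h\to0$. Theorem 2.1(i), with $h_0=h_n$, shows that
$$\sup_{h_n\le h\le h_n'}|E(\hat g_h|\mathcal X)-\alpha|\to0\quad\text{in probability}.$$
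On $\mathcal E(h_n)$, each conditional variance is at most $C/(nh_n^d)$. This proves the first assertion. By Chebyshev's inequality and a union bound, the maximum of $|\hat g_h-E(\hat g_h|\mathcal X)|$ over $o(nh_n^d)$ prescribed bandwidths tends to zero in probability. This proves the second. ∎

### C.4. Proof of Proposition 4.4

At most $C$ tiles meet $B(h)$. With probability at least $1-C\exp(-cnh^d)$, each contains at least $cnh^d$ design points. Each of the $2d$ balls in the proof of Lemma A.1, with $z=0$ and $\eta=h/2$, contains a whole tile. Hence
$$\sum_iK_i\,q(X_i)^2/n_i\ge c\{q(0)^2+h^2\|\nabla q\|^2\}\quad\text{for all }q.$$
As in Lemma A.3, the weights of the estimator are $w_i=K_iq^*(X_i)/n_i$, where $\sum_iK_iq^*(X_i)^2/n_i=q^*(0)$. The last display then shows that $|q^*|\le C$ on $B(h)$. Thus $|w_i|\le C/n_i$, and so $\sum|w_i|\le C$ and $\sum w_i^2\le C/(nh^d)$. Since the weights reproduce affine functions, the conditional mean squared error is at most $C\{h^4+(nh^d)^{-1}\}$. ∎
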